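# INEXACT NEWTON CONTINUATION FOR HOLOMORPHIC EQUATIONS WITH A NEARLY LINEAR NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Newton methods converge when started close to a nonsingular zero. For holomorphic systems, we replace both requirements by a condition on one level set, and we bound the total cost. Let $F:\Omega\to C^n$ be holomorphic on a known open set $\Omega\subset C^n$, with $\|F\|$ and the diameter of $\Omega$ at most $M$. Suppose that the set where $\|F\|\le\|F(x_0)\|+\varepsilon$ stays farther than $\varepsilon$ from the boundary. We give a deterministic continuation method, with inexact Newton correctors, which starts at $x_0$ and finds a point with $\|F(x)\|\le\varepsilon$. In exact arithmetic it uses

$$n\cdot\operatorname{polylog}(nM/\varepsilon)$$

evaluations of $F$ and $F'$. The Jacobian may be singular anywhere. Every deterministic method needs $n-1$ evaluations on some such problem with $M/\varepsilon=26n$. If $F'-I$ is everywhere the sum of a matrix of rank at most $\nu$ and a matrix of nuclear norm at most $\nu$, then $\nu$ replaces $n$ in both bounds. If also $\|F'(x_0)^{-1}\|\le M$, a randomized Newton–GMRES variant needs only $\nu^2\operatorname{polylog}(nM/\varepsilon)$ function values and Jacobian–vector products in expectation.

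## 1. Introduction.

We study the equations

$$F(x)=0 \tag{1.1}$$

in $n$ complex unknowns under the following assumptions, in which $M\ge1$ and the integer $\nu\ge1$ are known:

(1) $\Omega\subset C^n$ is a known open set of diameter at most $M$.

(2) $F:\Omega\to C^n$ is holomorphic and $\|F\|\le M$ on $\Omega$.

(3) For each $x\in\Omega$, $F'(x)-I$ is the sum of a matrix of rank at most $\nu$ and a matrix of nuclear norm at most $\nu$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the nuclear norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Assumption (3) always holds with $\nu=n$, so $\nu$ serves as an effective dimension.

Dembo, Eisenstat and Steihaug [6] analyzed the iteration

$$x_{k+1}=x_k+s_k,\qquad \|F'(x_k)s_k+F(x_k)\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

in which $s_k$ may come from any linear solver. Near a nonsingular zero, their theory determines how the forcing terms $\eta_k$ govern the rate of convergence. It leaves open how much work is needed to solve (1.1) from a point that is not close to a zero.

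Singular Jacobians are the main obstacle. The globalizations of Eisenstat and Walker [7] converge if the iterates have a limit point at which $F'$ is invertible. For real equations, the existence of a zero does not make it accessible: Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds for Brouwer fixed points. Even with a uniformly nondegenerate Jacobian, Yudin and Gasnikov [21] show that the number of linearizations must grow linearly with its Lipschitz constant.

We show that holomorphic equations are much easier. Let $d(x)$ be the distance from $x$ to $C^n\setminus\Omega$. Given $x_0\in\Omega$ and $0<\varepsilon\le1$, our methods return a point $x\in\Omega$ which satisfies one of

$$\|F(x)\|\le\varepsilon, \tag{1.3}$$

$$d(x)\le\varepsilon\quad\text{and}\quad\|F(x)\|\le\|F(x_0)\|+\varepsilon. \tag{1.4}$$

If the level set $\{\|F\|\le\|F(x_0)\|+\varepsilon\}$ stays farther than $\varepsilon$ from the boundary, then (1.3) must occur. Put $L=2+\log(\nu M/\varepsilon)$. Under (1)–(3), we prove that $O(\nu L^6\log L)$ evaluations of $F$ and $F'$ suffice. No condition number enters this bound, and $n$ enters only through $\nu$.

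The method has the following form, where $G$ is a small affine perturbation of $F$:

> WHILE neither (1.3) nor (1.4) has been reached DO
>
> - Use (1.2) to expand the path $G(\xi(t))=e^{-t}G(\xi(0))$ in powers of the complex variable $t$
> - Find a disc on which the expansion is reliable, and take trial points on a circle inside it
> - Where $G'$ is nearly singular at a trial point, perturb $G$ to enlarge $|\det G'|$ there
> - Move to the trial point with the largest merit.

The reason for the bound is that $\log|\det G'|$ is harmonic along the path. Moving to a circle therefore preserves it on average, while each perturbation increases it. Its range is only $O(\nu L)$, and this limits how often singularities can obstruct the method.

Newton paths were used for global convergence by Branin [3] and by Hirsch and Smale [10]. For one complex polynomial, the cost of following them was studied in [12], [19]. For polynomial systems, the work on Smale's 17th problem [1], [4], [5], [13], [14] gives average or smoothed bounds for computing a point from which Newton's method converges quadratically. That goal is stronger than (1.3), but those bounds concern random inputs. We know of no earlier worst-case bound that is nearly linear in the dimension and polylogarithmic in the remaining data.

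Several ingredients have precedents. Series expansions are used to control the step length in [20]. Modifying nearly singular matrices is standard [8], and logarithmic merit functions are familiar from [11]. Moving to circles is the walk on spheres of Muller [16], whose length Binder and Braverman [2] estimated by submartingales.

We assume exact arithmetic and count evaluations. Knowledge of $\Omega$ is used to decide whether the image of a disc under a given polynomial comes close to the boundary. For a ball or polydisc, this is a sign test for trigonometric polynomials. Our constants are far too large for practical use, and we have not tried to minimize the powers of $L$.

Section 2 develops the local estimates. The deterministic method is analyzed in § 3 and the matrix-free method in § 4. Applications follow in § 5, and the appendix shows that the factor $\nu$ is necessary for deterministic methods.

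## 2. Local behavior of Newton paths.

The aim of this section is an averaging inequality for one move along a Newton path. We assume (1)–(3) throughout §§ 2–4. Fix $\Lambda\ge c_0(\nu M/\varepsilon)^2$ and put

$$P=\log\Lambda,\quad \beta=\frac{10^{-6}}{P},\quad m=\Big\lceil\frac{40P}{\beta}\Big\rceil,\quad J=2\lceil2P\rceil,\quad H=26\nu P,\quad \mu=\|F(x_0)\|+\frac\varepsilon2 .$$

Here $c_0$ is a sufficiently large absolute constant. In particular, the finitely many inequalities of the form $C(\nu M/\varepsilon)P^k\le\Lambda$ used below all hold. Constants in $O(\cdot)$ are absolute.

DEFINITION. A *lift* at $x\in\Omega$ replaces a mapping $G$ by $y\mapsto G(y)+E(y-x)$, where $\|E\|_1\le\varepsilon/(8M\Lambda)$. A mapping is *admissible* if it arises from $F$ by at most $\Lambda$ lifts.

From now on $G$ is admissible. Then $\|G'-F'\|_1\le1$. Cauchy's estimates give $\|F'\|\le M/d$ and $\|F''\|\le4M/d^2$. Hence

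$$\|G-F\|\le\varepsilon/8\ \text{ on }\Omega,\qquad \|G\|,\ \|G'\|,\ \|G''\|\le\Lambda\ \text{ where }d>\varepsilon/8. \tag{2.1}$$

LEMMA 2.1. *Let $d(y)>\varepsilon/8$ and $A=G'(y)$. At most $5\nu$ singular values of $A$ are less than $\frac12$. If $\|A^{-1}\|\le\Lambda^5$, then*

$$\big|\log|\det A|\big|\le H,\qquad \sigma_j(I-A^{-1})\le\tfrac12\quad\text{for }j\ge13\nu .$$

*Proof.* A matrix of nuclear norm at most $2\nu$ has fewer than $4\nu$ singular values above $\frac12$. By (3) we can therefore write

$$A=I+B+C,\qquad \operatorname{rank}B\le5\nu,\quad\|C\|\le\tfrac12,\quad\|C\|_1\le2\nu .$$

The first assertion follows by restricting $A$ to the kernel of $B$. Since $\sigma_{5\nu+j}(A)\le1+\sigma_j(C)$, we have $\log|\det A|\le5\nu P+2\nu$.

Likewise $A^{-1}=I+B_1+C_1$, where $B_1=-A^{-1}B(I+C)^{-1}$ has rank at most $5\nu$ and $C_1=(I+C)^{-1}-I$ has nuclear norm at most $4\nu$. Thus $\log|\det A^{-1}|\le25\nu P+4\nu$ and $\sigma_{5\nu+j}(I-A^{-1})\le4\nu/j$. Q.E.D.

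Let $N$ denote the spectral norm in § 3 and the Frobenius norm in § 4. The results of this section hold for both choices.

LEMMA 2.2 (cf. [6, Theorem 2.3 and Corollary 3.5]). *Let $d(y)\ge\varepsilon/4$ and $\|G'(y)^{-1}\|\le\Lambda^5$. For $x,x'$ in the closed ball of radius $\Lambda^{-7}$ about $y$,*

$$N(G'(x)^{-1})\le2N(G'(y)^{-1}),\qquad\|x-x'\|\le2\Lambda^5\|G(x)-G(x')\|. \tag{2.2}$$

*If $\|G(y)-v\|\le\Lambda^{-13}$, then $G(z)=v$ has exactly one solution in this ball. For $T\ge2$, iteration (1.2), applied to $G-v$ from $y$ with $\eta_k\le\frac12$, comes within $\Lambda^{-T}$ of $z$ in $O(TP)$ steps. If also $\eta_k\le\|G(x_k)-v\|$, then $O(\log T)$ steps suffice.*

*Proof.* On the ball, $\|G'(y)^{-1}G'(x)-I\|\le\Lambda^{-1}$, which gives (2.2). Put $f_k=\|G(x_k)-v\|$. While the iterates remain in the ball,

$$\|s_k\|\le3\Lambda^5f_k,\qquad f_{k+1}\le\eta_kf_k+5\Lambda^{11}f_k^2\le\tfrac34f_k .$$

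The steps have total length at most $12\Lambda^{-8}$. By induction the iterates do remain in the ball, and they converge to a solution. If $\eta_k\le f_k$, then $\Lambda^{12}f_{k+1}\le(\Lambda^{12}f_k)^2$, and $\Lambda^{12}f_0\le\Lambda^{-1}$. Uniqueness and the error bounds follow from (2.2). Q.E.D.

Fix a number $\tau$ with $\varepsilon/(4M)\le\tau\le P$, and set $\bar R=\tau/4$. Let

$$U=\{y:\ d(y)>\varepsilon/2,\ G'(y)\text{ is nonsingular},\ N(G'(y)^{-1})<\Lambda^4\}.$$

For $z\in U$, the *Newton path* through $z$ is the holomorphic germ determined by

$$G(\xi(t))=e^{-t}G(z),\qquad\xi(0)=z.$$

Its *radius* $R(z)$ is the largest $r\le\bar R$ such that $\xi$ extends to a holomorphic mapping of $|t|<r$ into $U$. We write $Y(t)=G'(\xi(t))^{-1}$, so that $\xi'(t)=-e^{-t}Y(t)G(z)$.

DEFINITION. A *state* is a triple $(G,x,w)$, with $G$ admissible and $w\ne0$, such that

(a) $d(x)\ge3\varepsilon/4$ and $N(G'(x)^{-1})\le\Lambda^3$;

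(b) $G(z)=w$ for some $z$ with $\|z-x\|\le\Lambda^{-27}$;

(c) the *height* $h=\log(\mu/\|w\|)$ is at least $\tau/2$.

The methods store $x$, $w$ and the lifts. The point $z$ is used only in the analysis. By Lemma 2.2 it is unique, lies in $U$, and satisfies $N(G'(z)^{-1})\le2\Lambda^3$. The symbols $\xi$, $Y$ and $R$ will refer to this point. By (c),

$$\|e^{-t}w\|\le\mu\le\Lambda\quad\text{for }|t|\le\bar R. \tag{2.3}$$

If $\|w\|\le\varepsilon/2$, then $x$ satisfies (1.3), by (2.1).

LEMMA 2.3. *For every state, $R\ge\Lambda^{-15}$. If $R<\bar R$, there is a number $b$ with $|b|=R$ such that*

$$R(\xi(t))\le|b-t|\quad\text{for }|t|<R .$$

*Proof.* If $|t|\le\Lambda^{-15}$, then $\|e^{-t}w-w\|\le\Lambda^{-13}$. Lemma 2.2 with $y=z$ gives a solution of $G=e^{-t}w$ within $2\Lambda^{-8}$ of $z$, and this solution lies in $U$. By uniqueness and the inverse function theorem it is holomorphic in $t$. This proves the first assertion.

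Since $\|\xi'\|\le\Lambda^5$, the path extends continuously to $|t|\le R$. If it mapped the whole circle $|t|=R$ into the open set $U$, the inverse function theorem would extend it to a larger disc with values in $U$. So if $R<\bar R$, there is a $b$ on that circle with $\xi(b)\notin U$. The Newton path through $\xi(t)$ is $\xi(t+\cdot)$. If its radius exceeded $|b-t|$, continuation along the segment from $t$ to $b$ would give $\xi(b)\in U$. Q.E.D.

Let $p$ and $Q$ be the Taylor polynomials of degree $m-1$ of $\xi$ and $Y$. They can be approximated without higher derivatives of $F$.

LEMMA 2.4. *Let a state and a matrix $S$ with $n$ rows and $\|S\|\le\Lambda$ be given. One can compute polynomials $\tilde p$ and $\tilde Q$ of degree less than $m$ such that the coefficients $e_k$ of $\tilde p-p$, and those of $\tilde Q-QS$, satisfy*

$$\sum_k\|e_k\|\bar R^k\le\Lambda^{-40}.$$

*This takes $m$ runs of the iteration in Lemma 2.2 with $T=35m$, and $m$ linear systems with right-hand side $S$, solved to accuracy $\Lambda^{-35m}$.*

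*Proof.* Take the nodes $\theta_j=\Lambda^{-32}e^{2\pi ij/m}$, $0\le j<m$. Since $\|\xi(\theta_j)-x\|\le2\Lambda^{-27}$, Lemma 2.2 with $y=x$ and $v=e^{-\theta_j}w$ computes $\xi(\theta_j)$ to accuracy $\Lambda^{-35m}$. Solving with the Jacobian at the computed point gives $Y(\theta_j)S$ to accuracy $\Lambda^{-34m}$. Let $\tilde p$ and $\tilde Q$ interpolate these data.

By Lemma 2.3 and Cauchy's estimates, the Taylor coefficients of $\xi$ and of $YS$ satisfy $\|c_k\|\le\Lambda^{5+15k}$ for $k\ge1$. With exact data, the $k$th coefficient of the interpolant is $\sum_{l\ge0}c_{k+lm}\Lambda^{-32lm}$, which is within $\Lambda^{-2m}$ of $c_k$. The errors in the data contribute at most $\Lambda^{-34m+32k}\le\Lambda^{-2m}$. Since $\bar R\le\Lambda$, the required sum is at most $2m\Lambda^{-m}\le\Lambda^{-40}$. Q.E.D.

The next result shows that these finitely many coefficients reveal how far the path can be followed.

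LEMMA 2.5. *For every state:*

(a) *$\|\xi(t)-p(t)\|$ and $\|Y(t)-Q(t)\|$ are at most $\Lambda^{-35}$ for $|t|\le e^{-\beta}R$.*

(b) *Suppose that $0<\rho\le\bar R$, and that $d(p(t))\ge\varepsilon/4$ and $\|Q(t)\|\le\Lambda^5/2$ for $|t|\le\rho$. Then $\xi$ and $Y$ extend holomorphically to $|t|\le e^{-\beta}\rho$, and there*

$$\|\xi(t)-p(t)\|\le\Lambda^{-28},\qquad\|Y(t)-Q(t)\|\le\Lambda^{-17}.$$

*Proof.* We have $e^{-\beta m}\le\Lambda^{-40}$. In (a), Cauchy's estimates bound both remainders by $\Lambda^4e^{-\beta m}/(1-e^{-\beta})\le\Lambda^{-35}$.

For (b), consider the residuals

$$G(p(t))-e^{-t}w,\qquad G'(p(t))Q(t)-I .$$

They are holomorphic on $|t|\le\rho$, are bounded there by $\Lambda^6$, and vanish to order $m$ at $0$. By the Schwarz lemma they are at most $\Lambda^{-34}$ on $|t|\le e^{-\beta}\rho$. On this smaller disc, $G'(p(t))^{-1}$ therefore exists, has norm at most $\Lambda^5$, and is within $\Lambda^{-29}$ of $Q(t)$.

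Lemma 2.2 now gives a solution of $G=e^{-t}w$ within $2\Lambda^{-29}$ of $p(t)$. By uniqueness and the inverse function theorem it is holomorphic in $t$. It equals $z$ at $t=0$, so it continues $\xi$. Finally, by (2.1) and (2.2),

$$\|Y(t)-G'(p(t))^{-1}\|\le2\Lambda^5\cdot\Lambda\cdot2\Lambda^{-29}\cdot\Lambda^5=4\Lambda^{-18}.\qquad\text{Q.E.D.}$$

Both methods use the following *exit test*. Suppose that Lemma 2.5(b) applies, that $0<r\le e^{-\beta}\rho$, and that $N(Y(t))<\Lambda^4$ for $|t|\le r$. On this disc, $\|\tilde p-\xi\|\le\Lambda^{-27}$, and hence $\|F(\tilde p(t))\|\le\mu+\varepsilon/2$ by (2.1) and (2.3). If $d(\tilde p(t))<3\varepsilon/4$ for some $|t|\le r$, then $\tilde p(t)$ satisfies (1.4), and the method returns it. Otherwise $\xi$ maps the disc into $U$, so that $r\le R$. In that case we call $r$ *safe*.

DEFINITION. Consider a state with $h\ge3\tau/4$, $\|w\|>\varepsilon/2$ and a safe radius $r$. For $0\le j<J$ put

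$$t_j=\tfrac r2e^{2\pi ij/J},\qquad x_j=\tilde p(t_j).$$

Suppose that $k_j\ge0$ lifts at $x_j$, each multiplying the modulus of the Jacobian determinant there by at least $\Lambda$, produce an admissible $G_j$ with $N(G_j'(x_j)^{-1})\le\Lambda^3$. Put $w_j=e^{-t_j}w$ if $k_j=0$, and $w_j=G(x_j)$ otherwise. Then $(G_j,x_j,w_j)$ is a *$j$th successor* of the state.

To measure progress, let

$$u(y)=\log|\det G'(y)|,\qquad\psi(a)=\frac{(1+\log(\bar R/a))^2}{400P},\qquad V=u(z)+\psi(R).$$

The function $\psi$ decreases on $(0,e\bar R]$. On $[\Lambda^{-15}/2,e\bar R]$ we have $1+\log(\bar R/a)\le17P$, and so $\psi(a)\le0.73P$. By Lemmas 2.1 and 2.3, every state satisfies

$$-H\le V\le2H. \tag{2.4}$$

A harmonic function $\phi$ with $|\phi|\le H$ on the unit disc has an expansion

$$\phi(t)=\phi(0)+\operatorname{Re}\sum_{k\ge1}\alpha_kt^k,\qquad|\alpha_k|\le2H. \tag{2.5}$$

By Lemmas 2.1 and 2.2, this applies to $u$ on every complex disc of radius $\Lambda^{-7}$ centered in $U$. Consequently

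$$|u(y')-u(y)|\le4H\Lambda^{-20}\le\Lambda^{-19}\quad\text{if }y\in U,\ \|y'-y\|\le\Lambda^{-27}. \tag{2.6}$$

THEOREM 2.6. *Every successor is a state. For any choice of successors, their heights $h_j$ and values $V_j$ satisfy*

$$|h_j-h-\operatorname{Re}t_j|\le\tau\Lambda^{-22}, \tag{2.7}$$

$$\frac1J\sum_j\Big(V_j-\frac{k_jP}4\Big)\ge V+g-\Lambda^{-1}, \tag{2.8}$$

*where $g=12\beta(r/R)^4$ if $R<\bar R$, and $g=0$ if $R=\bar R$.*

*Proof.* Put $z_j=\xi(t_j)$. We have $\|x_j-z_j\|\le\Lambda^{-27}$, so $\|G(x_j)-e^{-t_j}w\|\le\Lambda^{-26}$. Also $\|e^{-t_j}w\|\ge\Lambda^{-2}$ and $\tau\ge\Lambda^{-1}$. This gives (2.7). Since $|t_j|\le\tau/8$, it follows that $h_j\ge\tau/2$. The other requirements of a state hold by construction, with $z_j$ in the role of $z$ if $k_j=0$, and $x_j$ in that role otherwise.

If $R<\bar R$, let $a_j=|b-t_j|$, with $b$ from Lemma 2.3. If $R=\bar R$, let $a_j=\bar R$. In both cases $R/2\le a_j\le3R/2$ and $R(z_j)\le a_j$. We claim that

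$$V_j-k_jP/4\ge u(z_j)+\psi(a_j). \tag{2.9}$$

If $k_j=0$, this follows from the monotonicity of $\psi$. If $k_j\ge1$, then $V_j\ge u(z_j)+k_jP-\Lambda^{-19}$ by (2.6), and (2.9) follows from $\psi(a_j)\le0.73P$.

The function $u(\xi(t))$ is harmonic and bounded by $H$ on $|t|<R$. Averaging its expansion (2.5) over the $t_j$ leaves only the powers divisible by $J$. Hence

$$\frac1J\sum_ju(z_j)\ge u(z)-4H2^{-J}. \tag{2.10}$$

Since $2^{-J}\le\Lambda^{-2}$, this proves (2.8) when $R=\bar R$.

Now let $R<\bar R$. Write $\ell=1+\log(\bar R/R)$ and $\delta_j=-\log|1-t_j/b|$, so that $\psi(a_j)=(\ell+\delta_j)^2/(400P)$. Then

$$\frac1J\sum_j\delta_j=-\frac1J\log|1-(t_0/b)^J|\ge-2^{-J}.$$

Because $J$ is even, $\operatorname{Re}(t_j/b)\le0$ for at least half of the indices. For these,

$$|\delta_j|\ge\tfrac12\log\Big(1+\frac{r^2}{4R^2}\Big)\ge\frac{r^2}{10R^2}.$$

Using $0<\ell\le17P$, we obtain

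$$\frac1J\sum_j\psi(a_j)\ge\psi(R)-2^{-J}+\frac{(r/R)^4}{80000P}\ge\psi(R)+g-2^{-J}.$$

Together with (2.9) and (2.10), this gives (2.8). Q.E.D.

## 3. Global convergence of a deterministic method.

Here we estimate $R$ accurately enough to select a good successor, and then count the moves. Take $\Lambda=c_0(\nu M/\varepsilon)^2$, so that $P=O(L)$, and let $N$ be the spectral norm.

LEMMA 3.1. *Given a state, one application of Lemma 2.4 yields either a point satisfying (1.4) or a safe radius $r$ with $e^{-4\beta}R\le r\le R$.*

*Proof.* Take $S=I$. Let $\rho$ be the largest of the numbers $\bar Re^{-k\beta}$, $k=0,1,\dots$, for which

$$d(\tilde p(t))>\varepsilon/3\quad\text{and}\quad\|\tilde Q(t)\|<\Lambda^4+1\quad\text{for }|t|\le\rho .$$

By Lemma 2.5(a), every radius up to $e^{-\beta}R$ passes this test. Hence $\rho\ge e^{-2\beta}R$.

By Lemma 2.5(b), $Y$ is holomorphic with $\|Y\|\le\Lambda^4+2$ on $|t|\le e^{-\beta}\rho$. Moreover $\|Y(0)\|\le2\Lambda^3$, which is less than half of this bound. Put $r=e^{-2\beta}\rho$. Applying the Schwarz–Pick lemma to $v_1^*Y(t)v_2$ for unit vectors $v_1,v_2$, we find that for $|t|\le r$,

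$$\|Y(t)\|\le(\Lambda^4+2)\frac{e^{-\beta}+1/2}{1+e^{-\beta}/2}\le(\Lambda^4+2)(1-\beta/4)<\Lambda^4 .$$

Now apply the exit test. Q.E.D.

We lift at a point $x$ when $\sigma_n(G'(x))<\Lambda^{-3}$. The matrix $E$ raises every singular value of $G'(x)$ that is below $\Lambda^{-2}$ to $\Lambda^{-2}$, keeping the singular vectors. By Lemma 2.1,

$$\|E\|_1\le5\nu\Lambda^{-2}\le\varepsilon/(8M\Lambda).$$

The modulus of the determinant grows by a factor of at least $\Lambda$, and the new inverse has norm at most $\Lambda^2$. Thus each successor requires at most one lift.

The *merit* of a state and its computable estimate are

$$\Psi=V+64Hh/\tau,\qquad\tilde\Psi=u(x)+\psi(r)+64Hh/\tau,$$

where $r$ comes from Lemma 3.1. By (2.6),

$$|\tilde\Psi-\Psi|\le\Lambda^{-19}+\frac{4\beta\cdot34P}{400P}\le\frac\beta2. \tag{3.1}$$

If $x_0$ satisfies (1.3) or (1.4), the method returns it. Otherwise it starts from $(G,x_0,F(x_0))$, where $G$ is $F$, lifted at $x_0$ if necessary. It proceeds as follows, and stops as soon as the current state has $\|w\|\le\varepsilon/2$ or an exit test returns a point.

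> FOR each stage DO
>
> - Set $\tau=h$
> - WHILE $h<2\tau$ DO
>   - Find a safe radius by Lemma 3.1, and form the $J$ successors
>   - Compute $\tilde\Psi$ for each successor, again by Lemma 3.1
>   - Move to the successor with the largest $\tilde\Psi$.

THEOREM 3.2. *Assume (1)–(3). For every $x_0\in\Omega$ and $0<\varepsilon\le1$, this method returns a point satisfying (1.3) or (1.4). If the inexact Newton iterations use any forcing terms $\eta_k\le\frac12$, it makes $O(\nu L^9)$ evaluations of $F$ and $F'$. If each $\eta_k$ is also at most the norm of the current nonlinear residual, it makes*

$$O(\nu L^6\log L)$$

*evaluations.*

*Proof.* We first consider only the first $\Lambda-2$ moves, during which all mappings are admissible.

We claim that a move from a state with $h\ge3\tau/4$ increases $\Psi$ by at least $\beta$. Suppose that $R<\bar R$. Since $\sum_jt_j=0$, Theorem 2.6 shows that the average merit of the successors is at least

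$$\Psi+12\beta e^{-16\beta}-\Lambda^{-1}-64H\Lambda^{-22}\ge\Psi+2\beta .$$

Suppose instead that $R=\bar R$. Then $t_0=r/2\ge\tau/9$, and by (2.4) and (2.7) the successor with $j=0$ has merit at least $\Psi+7H-3H$. In both cases some successor gains $2\beta$. By (3.1), the chosen one gains at least $\beta$.

A stage begins with $h=\tau$, so that $\Psi\ge63H$. By (2.4), any state with $\Psi\ge63H$ has $h\ge61\tau/64$. By induction, the claim therefore applies to every move of the stage. While $h<2\tau$ we have $\Psi<130H$. Hence a stage contains at most

$$1+67H/\beta=O(\nu P^2)$$

moves.

The first value of $\tau$ is at least $\log(1+\varepsilon/(2M))\ge\varepsilon/(4M)$, and each stage at least doubles it. As long as $\|w\|>\varepsilon/2$, the height is less than $\log(2\mu/\varepsilon)\le P$. So $\tau$ stays in the range required in § 2, and there are $O(P)$ stages.

The number of moves is thus $O(\nu P^3)$. This is less than $\Lambda-3$, so the method stops before the initial restriction takes effect. Each move uses Lemma 2.4 at most $J+1=O(P)$ times. By Lemma 2.2, each use costs $O(m^2P)=O(P^5)$ evaluations with the first choice of forcing terms, and $O(m\log m)=O(P^2\log P)$ with the second. Q.E.D.

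As in [6], nothing is assumed about how the Newton equations are solved. The choice of forcing terms affects only the power of $L$ in the bound.

## 4. Global convergence of a matrix-free method.

The method of § 3 forms inverses and determinants of the Jacobian, which one wants to avoid in large problems. We now remove them by choosing the successor at random. The determinant then appears only in the proof.

We may assume that $\nu\le n$. Take $\Lambda=c_0(nM/\varepsilon)^2$, and let $N$ be the Frobenius norm. All linear systems are solved by unrestarted GMRES from a zero initial guess. A product with $G'$ costs one product with $F'$, since the lifts are stored.

LEMMA 4.1 (cf. Moret [15]). *Let $A=G'(y)$, where $d(y)>\varepsilon/8$ and $\|A^{-1}\|\le\Lambda^5$. Then GMRES solves $As=f$ to relative residual $\eta\in(0,1)$ in $O(\nu P+\log(1/\eta))$ iterations.*

*Proof.* Let $W=[Af,\dots,A^kf]$ and $C=I-A^{-1}$. If the columns of $W$ are dependent, the $k$th residual is zero. Otherwise its norm is $\operatorname{vol}[f,W]/\operatorname{vol}W$, where $\operatorname{vol}X=\det(X^*X)^{1/2}$. The columns of $CW$ are $A^jf-A^{j-1}f$, so

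$$\operatorname{vol}[f,W]=\operatorname{vol}[f,CW]\le\|f\|\,\sigma_1(C)\cdots\sigma_k(C)\operatorname{vol}W .$$

By Lemma 2.1, the product of singular values is at most $(2\Lambda^5)^{13\nu}2^{13\nu-k}$. Q.E.D.

A *sketch* is an $n\times q$ matrix $S$ with independent, equally likely entries $\pm q^{-1/2}$, where $q=\lceil24\log(2\Lambda^3)\rceil$. Thus $\|S\|_F=\sqrt n$. We call $S$ *good* for a matrix $A$ if

$$\tfrac12\|A\|_F\le\|AS\|_F\le2\|A\|_F .$$

LEMMA 4.2 (Roosta-Khorasani and Ascher [18, Theorem 1]). *Let $B$ be real, symmetric and positive semidefinite, let $0<\delta<1$, and let $q\ge24\log(2/\delta)$. With probability at least $1-\delta$, the mean of $v^TBv$ over $q$ independent random sign vectors $v$ differs from $\operatorname{tr}B$ by at most $\frac12\operatorname{tr}B$.*

Taking $B=\operatorname{Re}(A^*A)$, we see that a sketch is good for a fixed $A$ with probability at least $1-\Lambda^{-3}$. In the next two lemmas, every sketch is drawn afresh.

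LEMMA 4.3. *Given a state, let $S$ be good for each coefficient $Y_0,\dots,Y_{m-1}$ of $Q$. Then one application of Lemma 2.4 yields either a point satisfying (1.4) or a safe radius $r\ge R/200$.*

*Proof.* Let $\tilde Q_k$ be the coefficients of $\tilde Q$. Let $\rho$ be the largest of the numbers $2^{-l}\bar R$, $l=0,1,\dots$, for which

$$d(\tilde p(t))>\varepsilon/3\ \text{ for }|t|\le\rho,\qquad\sum_k\|\tilde Q_k\|_F\,\rho^k\le5\Lambda^4 .$$

Cauchy's estimates give $\|Y_k\|_F\le\Lambda^4R^{-k}$. With Lemma 2.5(a), this shows that every radius up to $R/2$ passes the test. Hence $\rho\ge R/4$.

Since $S$ is good, $\|Q(t)\|_F\le11\Lambda^4$ for $|t|\le\rho$. By Lemma 2.5(b), $\|Y(t)\|_F\le12\Lambda^4$ for $|t|\le\rho/2$. Put $r=\rho/50$. The Schwarz lemma, applied to $Y-Y(0)$, gives

$$\|Y(t)\|_F\le2\Lambda^3+\tfrac{13}{25}\Lambda^4<\Lambda^4\quad\text{for }|t|\le r .$$

Now apply the exit test. Q.E.D.

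LEMMA 4.4. *In the setting of Theorem 2.6, suppose that at most $\Lambda-53\nu$ lifts have been made. For any $j$, a successor can be computed with $k_j\le52\nu$ lifts and $(k_j+1)q$ linear solves, provided that each sketch drawn is good for the current inverse Jacobian at $x_j$.*

*Proof.* Let $A$ be the current Jacobian at $x_j$. Initially $\|A^{-1}\|_F\le2\Lambda^4$, by (2.2). Draw $S$ and solve $AX=S$ to relative residual $\Lambda^{-5}$ in each column. Then $\|X-A^{-1}S\|_F\le1$.

If $\|X\|_F\le\Lambda^3/3$, then $\|A^{-1}\|_F\le\Lambda^3$ and we have a successor. Otherwise, since $\|AX\|_F\le\frac43\sqrt n$, some column of $X$ normalizes to a unit vector $y$ with $\|Ay\|\le4\sqrt n\Lambda^{-3}$. Lift by $E=(\Lambda-1)Ayy^*$. This is allowed because $\|E\|_1\le4\sqrt n\Lambda^{-2}\le\varepsilon/(8M\Lambda)$. Since

$$A+E=A\,(I+(\Lambda-1)yy^*),$$

the determinant is multiplied by $\Lambda$, and the Frobenius norm of the inverse does not increase. Now repeat. By Lemma 2.1 there can be at most $2H/P=52\nu$ such lifts. Q.E.D.

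Assume that $\|F'(x_0)^{-1}\|\le M$. Unless $x_0$ already satisfies (1.3) or (1.4), a *run* starts from the state $(F,x_0,F(x_0))$. It uses the stopping rules of § 3 and proceeds as follows.

> FOR each stage DO
>
> - Set $\tau=h$ and save the state
> - REPEAT the following attempt UNTIL $h\ge2\tau$
>   - Restore the saved state
>   - WHILE $3\tau/4\le h<2\tau$ DO
>     - Find a safe radius by Lemma 4.3
>     - Choose $j$ uniformly, and move to the successor given by Lemma 4.4.

A run is abandoned, and a new one begun, if it exceeds the budgets given in the proof below or fails to return a valid point.

THEOREM 4.5. *Assume (1)–(3) and $\|F'(x_0)^{-1}\|\le M$. Let $0<\varepsilon\le1$ and $L_n=2+\log(nM/\varepsilon)$. With probability one, the randomized method returns a point satisfying (1.3) or (1.4). It uses $F$ only through values $F(x)$ and products $F'(x)v$, and their expected number is $O(\nu^2L_n^9)$.*

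*Proof.* The *length* of a run is its total number of moves and lifts. We abandon the run after any move that brings the length above $4C_1\nu P^3$, where $C_1$ is an absolute constant determined below. For large $c_0$, all mappings are then admissible and Lemma 4.4 applies.

We first analyze an ideal run, in which each sketch is conditioned on being good for the matrices concerned. Within an attempt, let

$$\Phi=V+(h/\tau)^2 .$$

By (2.7), $\frac12\le h/\tau\le\frac94$ throughout the attempt. So $\Phi$ stays in an interval of length $3H+6$.

Condition on everything before the choice of $j$. Then $\operatorname{Re}t_j$ has mean $0$ and mean square $r^2/8$. By Theorem 2.6, the increment $\Delta\Phi$ of the move satisfies

$$\mathrm E\Big[\Delta\Phi-\frac{k_jP}4\Big]\ge g+\frac{r^2}{8\tau^2}-2\Lambda^{-1}.$$

If $R<\bar R$, then $g\ge12\beta/200^4$. If $R=\bar R$, then $r\ge\tau/800$. Hence, for an absolute constant $c>0$,

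$$\mathrm E[\Delta\Phi]\ge\frac cP\,\mathrm E[1+k_j].$$

The number of moves is bounded, so we may sum this inequality over the attempt. Its expected length, given the past, is therefore $O(HP)=O(\nu P^2)$.

By (2.7), the expected final value of $h/\tau$ in an attempt is at least $1-\Lambda^{-21}$. If $\pi_0$ is the probability that the attempt ends with $h<3\tau/4$, then

$$\tfrac34\pi_0+\tfrac94(1-\pi_0)\ge1-\Lambda^{-21},$$

so that $\pi_0\le6/7$. A stage therefore has at most seven attempts on average. As in Theorem 3.2, there are $O(P)$ stages. Thus the expected length of the run is at most $C_1\nu P^3$, where $C_1$ depends neither on the budget nor on $c_0$. By Markov's inequality, the ideal run returns a valid point with probability at least $\frac34$.

We now count products. In Lemma 2.2 take $\eta_k=\|G(x_k)-v\|$, and stop when this residual is at most $\Lambda^{-T-6}$. A move or lift then involves $O(m\log m+mq)=O(P^3)$ function values and linear systems. No system needs a relative residual below $\Lambda^{-O(m)}$, so each takes $O(\nu P^3)$ products by Lemma 4.1. The ideal run therefore costs $O(\nu^2P^9)$.

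We impose this cost as a second budget on the actual run. We also abandon the run if an instruction cannot be carried out, and we check its output by one evaluation of $F$. An ideal run draws at most $2\Lambda$ sketches. Without conditioning, each would fail to be good with probability at most $m\Lambda^{-3}\le\Lambda^{-2}$, given the past. The two runs can thus be coupled to agree with probability at least $1-2/\Lambda$. Each actual run succeeds with probability at least $\frac12$, and independent repetition completes the proof. Q.E.D.

We do not know whether the factor $\nu^2$ can be reduced.

## 5. Applications.

The freedom to choose $\Omega$ and $F$ lets Theorem 3.2 cover problems of quite different kinds. We give three examples.

Discretized Hammerstein integral equations have the form $F(x)=x-K\varphi(x)$. If $\varphi$ is holomorphic with $\|\varphi'\|\le B$ on $\Omega$, then (3) holds for any integer $\nu\ge\max\{1,B\|K\|_1\}$. Suppose that $B$ and $\|K\|_1$ stay bounded as the mesh is refined, that $M/\varepsilon$ grows at most polynomially in $n$, and that (1.4) is excluded by the level set condition. Then Theorem 3.2 gives (1.3) with a number of evaluations polylogarithmic in $n$. If also $\|F'(x_0)^{-1}\|\le M$, Theorem 4.5 gives the same conclusion for the expected number of Jacobian–vector products.

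Next consider a holomorphic family of equations whose solutions stay away from the boundary. Degree theory shows that a solution at one parameter value implies a solution at every other. The following result bounds the cost of finding one approximately. Let $D$ be the open unit disc.

COROLLARY 5.1. *Let $\Omega$ satisfy (1), let $0<\varepsilon\le1$, and let $T:\Omega\times D\to C^n$ be holomorphic with $\|T\|\le M$. Suppose that a point $x_0$ with $T(x_0,0)=0$ is given, and that $\|T(x,\lambda)\|\ge\varepsilon$ whenever $d(x)\le\varepsilon$. For any $|a|\le1-\varepsilon$, a point with $\|T(x,a)\|\le\varepsilon$ can be found deterministically with $O(nL_n^6\log L_n)$ evaluations of $T$ and $T'$.*

*Proof.* Put $\phi(\lambda)=(\lambda-a)/(1-\bar a\lambda)$. Apply Theorem 3.2 to

$$F(x,\lambda)=\big(2T(x,\lambda)/\varepsilon,\ \phi(\lambda)\big)$$

on $\Omega\times D$, starting at $(x_0,0)$, with $\nu=n+1$ and tolerance $\varepsilon'=\varepsilon^2/(10M)$.

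Outcome (1.4) would give a point with $\|F\|\le1-0.9\varepsilon$ at which $d(x)\le\varepsilon'$ or $|\lambda|\ge1-\varepsilon'$. In the first case $\|F\|\ge2$. In the second case

$$1-|\phi(\lambda)|\le\frac{(1-|\lambda|^2)(1-|a|^2)}{|1-\bar a\lambda|^2}\le\frac{4\varepsilon'}\varepsilon\le0.4\varepsilon .$$

Both are contradictions, so we obtain $\|F(x,\lambda)\|\le\varepsilon'$. By the Schwarz lemma,

$$\|T(x,a)\|\le\|T(x,\lambda)\|+2M|\phi(\lambda)|\le\varepsilon.\qquad\text{Q.E.D.}$$

For instance, consider the equations $x_i^{k_i}=g_i(x)$, $1\le i\le n$, where $1\le k_i\le k$ and the $g_i$ are holomorphic with $|g_i|\le\frac12$ on the unit polydisc. For $\varepsilon\le1/(8k)$, the corollary applies with $T_i=x_i^{k_i}-\frac32\lambda g_i(x)$, $x_0=0$ and $a=\frac23$. The number of evaluations is $n\operatorname{polylog}(n/\varepsilon)$, so the exponents may be exponentially large.

Finally, outcome (1.4) can itself be the useful one.

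COROLLARY 5.2. *Let $f:C^{n+1}\to C^n$ have homogeneous polynomial components of degrees between $1$ and $k$, with $\|f\|\le1$ on the unit ball. For $0<\varepsilon\le1$, a unit vector $y$ with $\|f(y)\|\le\varepsilon$ can be found deterministically with $O(n\ell^6\log\ell)$ evaluations of $f$ and $f'$, where $\ell=2+\log n+k\log(2/\varepsilon)$.*

*Proof.* Apply Theorem 3.2 to $F=(f,1)$ on the ball of radius $2/\varepsilon$, with $x_0=0$, $\nu=n+1$, $M=2(2/\varepsilon)^k$ and tolerance $\frac12$. Since $\|F\|\ge1$, the outcome is (1.4). It gives a point with $\|x\|\ge3/(2\varepsilon)$ and $\|f(x)\|\le\frac32$. By homogeneity, $\|f(x/\|x\|)\|\le\|f(x)\|/\|x\|\le\varepsilon$. Q.E.D.

## Appendix: A lower bound.

We use a resisting oracle in the manner of Nemirovsky and Yudin [17].

THEOREM A.1. *Let $1\le\nu\le n$, $M=13\nu$ and $\varepsilon=\frac12$. Every deterministic method that attains (1.3) or (1.4) under (1)–(3), using only values of $F$ and $F'$, must evaluate at $\nu-1$ or more points for some quadratic $F$ for which (1.4) is impossible.*

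*Proof.* Let $\Omega$ be the ball of radius $3\sqrt\nu$ about $x_0=0$. Write $x=(x',x'')\in C^\nu\times C^{n-\nu}$. For an orthonormal basis $v_1,\dots,v_\nu$ of $C^\nu$, put

$$F(x)=\big((v_1^*x')^2-1,\ \dots,\ (v_\nu^*x')^2-1,\ x''\big).$$

Then (1)–(3) hold and $\|F(0)\|=\sqrt\nu$. If $\|F(x)\|\le\frac32\sqrt\nu$, then $\|x'\|^2\le\frac52\nu$ and $\|x''\|^2\le\frac94\nu$, so that $d(x)>\frac12$. Hence (1.4) is impossible.

When the method names its $k$th point $x$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ such that $x'$ lies in the span of $v_1,\dots,v_k$. Then $v_j^*x'=0$ for all $j>k$. So $F(x)$ and $F'(x)$ do not depend on the later choices, and all answers are consistent with one $F$.

Suppose that the method stops after $q\le\nu-2$ evaluations. Treat its output as point number $q+1$, and complete the basis. The $\nu$th component of $F$ at the output is $-1$, so (1.3) fails. Q.E.D.

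In these examples $L=O(\log(2\nu))$. The bound of Theorem 3.2 is therefore optimal among deterministic methods up to a power of $L$.
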